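# Shared information in disordered non-equilibrium systems: current estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot of a stationary flow through a one-dimensional random medium depends only on the relative resistances of its parts, so it seems to say nothing about the current. We show that heavy-tailed disorder changes this. The resistances are independent, with a known distribution that has a smooth power-law tail of index $\alpha\in(0,2)$, and the reservoirs have different positive fugacities. We construct an estimator of the current from the marker particles in an arbitrary window, and prove that its error has the optimal order. Because all windows measure the same current, distant parts of the disorder-averaged steady state share an unbounded amount of information, which we determine up to an additive constant. If all particles in a system of $L$ cells are visible, two macroscopic windows at a macroscopic distance share $\frac{\alpha}{2(2+\alpha)}\log L$ nats for $\alpha<1$. For $1<\alpha<2$ they share $\frac{(2-\alpha)^2}{2\alpha(2+\alpha)}\log L$, although the density profile is then asymptotically deterministic. The two halves of the system share $\frac12\log L$ for every $\alpha<1$. For resistances of finite variance, the information is bounded. Finally, the results are extended to the Cox process limit and to a class of fully observed zero-range processes.

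## 1. Introduction

Steady states driven by boundary reservoirs are correlated over distances comparable to the system size [1]. These correlations are usually described by a covariance function. For inference, a more relevant quantity is the mutual information, which measures everything that one region tells about another. In one-dimensional Gibbs states with bounded short-range interactions it stays bounded [2]. Out of equilibrium, logarithmic and even extensive growth has been found for free fermions [3, 4]. On the classical side, the correction to the local-equilibrium entropy of the open exclusion process was found to be of order one [5], and mutual information has recently been studied within fluctuating hydrodynamics [6].

Pulkkinen [7] proposed to use long-range correlations to reconstruct a random medium from a snapshot of marker particles. His estimators give the resistance of an interval relative to the total resistance. The total itself, or equivalently the current, is left to a separate flow experiment. This is natural, because multiplying all resistances by a constant does not change the density profile.

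In this letter we ask whether the flow experiment is needed. For resistances with a known heavy-tailed distribution, it is not. The individual resistances set a fixed unit, and the profile displays them divided by the total. The *fine structure* of the profile in any window therefore measures a global quantity. We find how accurately it does so in the presence of counting noise, and deduce the mutual information between two windows. The resulting nonlocality cannot be seen in the covariance: there are media with exactly the same covariance in which distant windows share only bounded information.

Several ingredients have precedents. Without noise, the total mass of a stable subordinator is determined by its normalized jumps, through the $\alpha$-diversity [8]. The rates for estimating the scale and drift of a directly sampled stable process are known [9, 10]. Grouping data at the scale of the noise [11] and averaging exponentials of increments [12] are standard in volatility estimation. Our optimality proof combines variation of jump sizes [13] with the idea behind the van Trees inequality [14], and the link between a learnable parameter and logarithmic mutual information is explained in [15]. Here the parameter is the sum of the same hidden variables that make the profile rough, and the profile is seen only through particle counts. To our knowledge, neither the estimation problem nor the mutual information has been treated in this setting.

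We first define the model and state the results. We then construct the estimator, prove its optimality and compute the information.

## 2. Current estimation

We use the medium of [7, 16]. There are $L$ cells. Bond $i$ joins cells $i$ and $i+1$, with reservoirs in place of cells $0$ and $L+1$, and particles cross it in either direction at rate $1/r_i$. The bulk resistances $r_1,\dots,r_{L-1}$ are positive, independent and identically distributed, and $r_0=r_L=1$. For reservoir fugacities $0<\phi_-<\phi_+$, put

$$
T=\sum_{i=0}^{L}r_i,\qquad U_j=\frac1T\sum_{i<j}r_i,\qquad \phi_j=\phi_-+\sigma U_j,\qquad \sigma=\phi_+-\phi_- .\tag{1}
$$

The stationary current has magnitude $\sigma/T$, so estimating it amounts to estimating $T$.

The particles are independent, and a fraction $q\in(0,1]$ of them are markers. Given the medium $r=(r_i)$, the stationary marker numbers $N_j$ are independent Poisson variables with means $q\phi_j$ [16]. We call $\gamma=qL$ the marker density. A *window* $W$ is a set of consecutive cells, and $N_W=(N_j)_{j\in W}$. Probabilities include the average over the medium, and estimators may use the distribution of $r_1$.

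We assume that on some half-line $[r_*,\infty)$, $r_*\ge1$, this distribution has a continuously differentiable density $f$ with

$$
cz^{-1-\alpha}\le f(z)\le Cz^{-1-\alpha},\qquad |f'(z)|\le Cz^{-2-\alpha},\qquad 0<\alpha<2. \tag{2}
$$

Below $r_*$ it is arbitrary. Throughout, $L$ is large and $\eta\in(0,1/2]$ is fixed. Positive constants $c,C$, and those implicit in $\asymp$ and $O(1)$, depend only on the distribution of $r_1$, on $\phi_\pm$ and on $\eta$.

A sum of $w\ge2$ resistances has fluctuations of order $a_w$ and typical size $b_w$, where

$$
a_w=w^{1/\alpha},\qquad b_w=a_w+wE\min(r_1,a_w),\qquad
\varepsilon_w:=\frac{a_w}{b_w}\asymp\begin{cases}1,&\alpha<1,\\ 1/\log w,&\alpha=1,\\ w^{1/\alpha-1},&\alpha>1.\end{cases}
$$

In particular, $\varepsilon_w\le1$, and $\varepsilon_L\le C\varepsilon_w$ for $w\le L$.

In a box of $\ell$ cells, the counting noise $(q\ell)^{-1/2}$ competes with the roughness $a_\ell/b_L$ of the profile. The two balance at the *resolution length*

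$$
\ell=\left\lceil (b_L^2/q)^{\alpha/(2+\alpha)}\right\rceil,\qquad\text{for which}\qquad q\ell\asymp b_L^2/a_\ell^2,\quad \ell\ge cL^{2/3}. \tag{3}
$$

We assume that there are enough markers to have $\ell\le\eta L/2$. Finally, define

$$
m_*=\ell\,(\varepsilon_\ell/\varepsilon_L)^2,\qquad
\delta_m=\varepsilon_L\Big(1+\frac m{m_*}\Big)^{-1/2},\qquad\text{so that}\qquad \delta_m^{-2}=\varepsilon_L^{-2}+\frac m\ell\,\varepsilon_\ell^{-2}. \tag{4}
$$

**Theorem 1.** *Assume (2) and $\ell\le\eta L/2$. Let $W$ be any window of $m\ge0$ cells.*

*(a) There is an estimator $\hat T$ based on $N_W$ such that*
$$E\log\big(1+|\log(\hat T/T)|/\delta_m\big)\le C .$$

*(b) Every estimator $\hat T$ based on $N_W$ satisfies, for all $\kappa>0$,*
$$P\big(|\log(\hat T/T)|\le\kappa\delta_m\big)\le C\kappa+L^{-2}.$$

Thus the optimal relative error is of order $\delta_m$. It equals $\varepsilon_L$ without data, and improves as soon as the window is much longer than $m_*$.

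**Theorem 2.** *Assume (2) and $\ell\le\eta L/2$. Let $A$ and $B$ be disjoint windows, the shorter of which has $m\ge\ell$ cells. Let $d\ge1$ be the distance between their facing end cells, and let the midpoint of these cells, rounded down, be $j_0\in[\eta L,(1-\eta)L]$. Then*

$$
I(N_A;N_B)=\frac1\alpha\log\frac{L}{\max(d,\ell)}+\frac12\log\Big(1+\frac m{m_*}\Big)+O(1). \tag{5}
$$

The first term is information about the height of the profile in the gap, and it decays with the distance. The second is information about the current, and it does not.

To make the orders explicit, let $n=L/\ell$. Then

$$
n\asymp(\gamma\varepsilon_L^2)^{\alpha/(2+\alpha)},\qquad L/m_*\asymp n^{2\beta},\qquad \beta=\min\Big(\frac12,\frac1\alpha-\frac12\Big).
$$

For windows of length $\asymp L$, formula (5) gives $\beta\log n+O(1)$ if $d\asymp L$, and $(\beta+1/\alpha)\log n+O(1)$ if the windows touch. When all particles are visible ($q=1$), the values up to $O(1)$ are as follows.

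| Disorder | Distant windows | Touching windows |
|---|---|---|
| $0<\alpha<1$ | $\dfrac{\alpha}{2(2+\alpha)}\log L$ | $\dfrac12\log L$ |
| $\alpha=1$ | $\dfrac16\log\dfrac{L}{\log^2L}$ | $\dfrac12\log\dfrac{L}{\log^2L}$ |
| $1<\alpha<2$ | $\dfrac{(2-\alpha)^2}{2\alpha(2+\alpha)}\log L$ | $\dfrac{(2-\alpha)(4-\alpha)}{2\alpha(2+\alpha)}\log L$ |
| $Er_1^2<\infty$ | $0$ | $0$ |

The last row lies outside (2) and is proved at the end of section 2.4.

### 2.1. Fluctuations of the resistances

Since the tails are heavy, we measure errors by logarithmic moments. Write $Z\preceq y$ if $E\log(1+|Z|/y)\le C$. If $Z\preceq y$ and $Z'\preceq y'$, then $Z+Z'\preceq y+y'$ and $ZZ'\preceq yy'$. A bound on any positive moment of $|Z|/y$ implies $Z\preceq y$.

**Lemma 1.** *We have*
$$T-b_L\preceq a_L,\qquad E(b_L/T)^4\le C,\qquad \log(T/b_L)\preceq\varepsilon_L .$$
*If $2\le w\le L$ and deterministic weights $\omega_i\in[0,1]$ vanish outside a set of at most $4w$ bonds, there is a deterministic $\mu$ such that*

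$$
\frac1T\sum_i\omega_ir_i-\frac{\mu}{b_L}\preceq\frac{a_w}{b_L}. \tag{6}
$$

*Proof.* By (2), $wE\min(r_1/a_w,1)^k\le C$ for $k\ge2$, and $wE(r_1/a_w-1)_+^{\alpha/2}\le C$.

Let $\mu\le Cb_w$ be the mean of the truncated sum $\sum\omega_i\min(r_i,a_w)$. By Rosenthal's inequality, this sum differs from $\mu$ by $O(a_w)$ in $L^8$. Since $\alpha/2<1$, the remainder $\sum\omega_i(r_i-a_w)_+$ has moment of order $\alpha/2$ at most $Ca_w^{\alpha/2}$. Hence $\sum\omega_ir_i-\mu\preceq a_w$.

Taking all weights equal to one gives $T-b_L\preceq a_L$. As the remainder is nonnegative, it also gives $\|(b_L-T)_+\|_8\le Ca_L$. Next, $T\ge2$, and for $ua_L\ge2$,
$$P(T\le ua_L)\le P(r_1\le ua_L)^{L-1}\le e^{-cu^{-\alpha}} .$$
Thus $\|a_L/T\|_8\le C$, and the fourth moment bound follows from $b_L/T\le1+(b_L-T)_+/T$. The bound on the logarithm follows from $|\log(T/b_L)|\le|T-b_L|/\min(T,b_L)$.

Finally, the left side of (6) equals
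$$\frac{\sum\omega_ir_i-\mu}{T}+\frac{\mu(b_L-T)}{Tb_L}\preceq\frac{a_w+b_w\varepsilon_L}{b_L},$$
and $b_w\varepsilon_L\le Ca_w$. ∎

### 2.2. Laplace transform estimator

We prove Theorem 1(a). If $m<\max(2\ell,m_*)$, then $\delta_m\asymp\varepsilon_L$, and $\hat T=b_L$ suffices by Lemma 1.

Otherwise, place in $W$ a number $M=\lfloor m/2\ell\rfloor$ of disjoint pairs of adjacent boxes, each box having $\ell$ cells. Then $\delta_m\asymp\varepsilon_\ell/\sqrt M$. Let $N_k^-$ and $N_k^+$ be the marker counts in the left and right box of pair $k$, and set

$$
Y_k=(1+t)^{N_k^-}(1-t)^{N_k^+},\qquad t=(q\ell)^{-1/2},\qquad \bar Y=\frac1M\sum_{k=1}^MY_k. \tag{7}
$$

This statistic removes the counting noise exactly in the mean. Indeed, a Poisson variable $N$ of mean $\Lambda$ has $E(1\pm t)^N=e^{\pm t\Lambda}$ and $E(1\pm t)^{2N}=e^{\pm2t\Lambda+t^2\Lambda}$. Therefore

$$
E[Y_k\mid r]=e^{-pS_k},\qquad E[Y_k^2\mid r]\le Ce^{-2pS_k},\qquad p=\frac{\sigma\sqrt{q\ell}}{T}. \tag{8}
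$$

Here $S_k$ is the sum of the $2\ell-1$ resistances inside pair $k$, with triangular weights $\omega_i=1-|i|/\ell$, $|i|<\ell$. The $S_k$ are independent and identically distributed. Put
$$\Phi(u)=-\log Ee^{-ur_1},\qquad \Psi(u)=-\log Ee^{-uS_1}=\sum_{|i|<\ell}\Phi(\omega_iu).$$

*We define $\hat T$ as the point of the interval $\{T':|\log(T'/b_L)|\le M\varepsilon_L\}$ at which $\exp(-\Psi(\sigma\sqrt{q\ell}/T'))$ is closest to $\bar Y$.* This function of $T'$ is continuous and strictly increasing, so $\hat T$ is well defined.

The number $p$ depends on the $S_k$ through $T$. We therefore need control of their empirical Laplace transform that is uniform in its argument. Let
$$D(u)=\frac1M\sum_k e^{\Psi(u)-uS_k}-1 .$$
For $0<u\le4$, assumption (2) gives $0\le-\Phi''(u)\le CE[r_1^2e^{-ur_1}]\le Cu^{\alpha-2}$. Writing $v=\ell u^\alpha$ and integrating, we obtain for $0<u\le2$

$$
-u^2\Psi''(2u)\le Cv,\qquad 0\le u\big(\Psi'(u)-\Psi'(2u)\big)\le Cv,\qquad 2\Psi(u)-\Psi(2u)\le Cv. \tag{9}
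$$

The summands of $D'(u)$ are independent and centred. Hence, for a suitable constant $C_0$,

$$
ED'(u)^2=\frac{e^{2\Psi(u)-\Psi(2u)}}{M}\Big[-\Psi''(2u)+\big(\Psi'(u)-\Psi'(2u)\big)^2\Big]\le\frac{Cv\,e^{C_0v}}{Mu^2}.
$$

Let $D_*=\int_0^2e^{-C_0\ell u^\alpha}|D'(u)|\,du$. Since $D(0)=0$, we get

$$
|D(u)|\le D_*e^{C_0\ell u^\alpha}\ \text{ for all }u\in[0,2],\qquad
ED_*\le\frac C{\sqrt M}\int_0^\infty v^{-1/2}e^{-C_0v/2}dv\le\frac C{\sqrt M}. \tag{10}
$$

Now put $x=pa_\ell$, so that $\ell p^\alpha=x^\alpha$ and $x\asymp b_L/T$. By Lemma 1, the variables $1/x$, $e^{Cx}$ and $e^{Cx^\alpha}$ are all $\preceq1$. The relative error $\zeta=e^{\Psi(p)}\bar Y-1$ satisfies, by (8),

$$
E[\zeta\mid r]=D(p),\qquad \operatorname{Var}(\zeta\mid r)\le\frac CM e^{2\Psi(p)-\Psi(2p)}\big(1+D(2p)\big).
$$

On $\{p\le1\}$, (9) and (10) give $\sqrt M\,E[|\zeta|\mid r]\le Ce^{Cx^\alpha}(1+\sqrt MD_*)$. By the conditional Jensen inequality,

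$$
\zeta\,1_{\{p\le1\}}\preceq M^{-1/2}. \tag{11}
$$

It remains to invert $\Psi$. The function $\Phi'$ is decreasing, $\sum\omega_i=\ell$, and $\ell E[r_1;r_1\le a_\ell]\ge cb_\ell$ by (2). So for $p/e\le u\le ep$,

$$
u\Psi'(u)\ge\ell u\Phi'(u)\ge\ell u\,e^{-ua_\ell}E[r_1;r_1\le a_\ell]\ge c_1xe^{-3x}/\varepsilon_\ell. \tag{12}
$$

Collect the random factors into

$$
K=2+\sqrt M|\zeta|1_{\{p\le1\}}+e^x+\frac{e^{3x}}{c_1x}+\frac{|\log(T/b_L)|}{\varepsilon_L}\preceq1 .
$$

Suppose first that $M>4K^4$. Then $p\le1$, since otherwise $K>e^{a_\ell}\ge L\ge M$. Also $|\zeta|<1/2$, so
$$|\Psi(p)+\log\bar Y|\le2K/\sqrt M .$$
By (12), the equation $\Psi(\hat p)=-\log\bar Y$ has a solution with $|\log(\hat p/p)|\le2K^2\varepsilon_\ell/\sqrt M<1$. The interval defining $\hat T$ contains $T$, so restricting to it cannot increase the error.

If instead $M\le4K^4$, the definition of the interval gives
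$$|\log(\hat T/T)|\le(M+K)\varepsilon_L\le CK^6\varepsilon_\ell/\sqrt M .$$

In both cases $|\log(\hat T/T)|\le CK^6\delta_m\preceq\delta_m$. This proves Theorem 1(a). ∎

### 2.3. Optimality

To show that a variable cannot be estimated too well, we deform the medium so that this variable changes while the likelihood changes little. We write $h$ for differential entropy.

**Lemma 2.** *Suppose that, given a $\sigma$-field $\mathcal G$, the variable $Z$ has a continuously differentiable density $\rho$ on $\mathbb R$, and that $E|(\log\rho)'(Z)|\le1/y$. Then $h(Z\mid\mathcal G)\ge\log y$, and $P(|\hat Z-Z|\le\kappa y)\le2\kappa$ for every $\mathcal G$-measurable $\hat Z$.*

*Proof.* We have $\sup\rho\le\int|\rho'|=E[\,|(\log\rho)'(Z)|\mid\mathcal G]$, so $E\sup\rho\le1/y$. This gives the probability bound, and Jensen's inequality gives the entropy bound. ∎

Only large resistances will be deformed. We select them with a randomized threshold, which keeps their conditional density smooth. Let $\xi_i$ be auxiliary independent variables on $[1,2]$ with distribution function $\chi(z)=\sin^2(\pi(z-1)/2)$, and put $y_i=r_i/\xi_i$.

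A *block* is a set of $w\ge\ell$ consecutive bulk bonds. Its threshold $\tau$ is the smaller of $a_w$ and the second largest $y_i$ in the block. The bonds of the block with $y_i>\tau$ are *free*, and there is almost surely at least one. Given a family of disjoint blocks, we call all bonds that are not free *frozen*. Let $\mathcal F$ be generated by the set of free bonds and by the values $r_i,\xi_i$ on the frozen ones.

Each threshold is $\mathcal F$-measurable. It equals $a_w$ if the block has two or more free bonds, and otherwise it is the largest frozen $y_i$ in the block. In either case, the only constraint that $\mathcal F$ puts on a free bond is $y_i>\tau$.

Let $G$ be the event that among any $\lceil\sqrt L\rceil$ consecutive bulk bonds there is one with $y_i>r_*$. Then $P(G^c)\le Le^{-c\sqrt L}\le L^{-2}$. Since $\ell\ge cL^{2/3}$, all thresholds exceed $r_*$ on $G$. When they do, $\mathcal F$ determines the set $\{i:y_i>r_*\}$, so $G\in\mathcal F$.

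A subscript $G$ will denote conditioning on $G$. This at most doubles the expectation of a nonnegative variable, so our earlier bounds remain valid.

On $G$ and given $\mathcal F$, the free resistances are independent, with continuously differentiable densities $g(z)\propto f(z)\chi(z/\tau)$. The normalizing constant is at least $c\tau^{-\alpha}$, and $\chi'^2\le\pi^2\chi$. Together with (2), and since $g$ vanishes below $\tau$, this gives

$$
\int\frac{z^2g'(z)^2}{g(z)}\,dz\le C,\qquad\int\frac{g'(z)^2}{g(z)}\,dz\le\frac C{\tau^2}. \tag{13}
$$

Let $F$ be the number of free bonds in a block of length $w$. Let $s$ be its total frozen resistance, to which we may add the boundary resistances. Then

$$
EF\le C,\qquad Es^4\le Cb_w^4,\qquad E_G(a_w/\tau)^4\le C. \tag{14}
$$

The first bound follows from $F\le1+\#\{i:r_i>a_w\}$. The second follows from $s\le2+2\sum\min(r_i,a_w)$ and the proof of Lemma 1. For the third, let $r_*/a_w\le u<1$. If $\tau\le ua_w$, then one half of the block contains no $y_i>ua_w$, and this has probability at most $2e^{-cu^{-\alpha}}$.

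The first deformation multiplies the resistance of every block by the same factor.

**Lemma 3.** *Theorem 1(b) holds, and every window $W$ of $m\ge0$ cells satisfies*
$$h_G(\log T\mid N_W)\ge\log\delta_m-C .$$

*Proof.* Partition the bulk bonds into blocks with lengths between $\ell$ and $2\ell$. Attach the two boundary bonds to the outermost blocks as frozen bonds. Keep the blocks that contain a bond $j-1$ with $j\in W$; there are at most $m/\ell+2$ of them. Merge the remaining blocks on each side into one. If $W$ is empty, use a single block. By (4), the block lengths satisfy

$$
\sum_{\text{blocks}}\varepsilon_w^{-2}\le C\delta_m^{-2}. \tag{15}
$$

For the leftmost free bond $i$ of each block, let $s_i$ be the frozen resistance of that block. For the other free bonds let $s_i=0$. Then $T=\sum_{\text{free}}(r_i+s_i)$. Let $\mathcal G$ be generated by $\mathcal F$, by $N_W$ and by the ratios $\pi_i=(r_i+s_i)/T$. On $G$, the conditional density of $u=\log T$ given $\mathcal G$ is proportional to

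$$
\prod_{i\text{ free}}e^ug_i(e^u\pi_i-s_i)\ \prod_{j\in W}\phi_j^{N_j}e^{-q\phi_j}.
$$

Here
$$\phi_j=\phi_-+\sigma\Big(\sum_{i<j,\ i\text{ free}}\pi_i+\theta_je^{-u}\Big),$$
where $\theta_j$ is $\mathcal F$-measurable and $|\theta_j|$ is at most the frozen resistance of the block containing bond $j-1$. The logarithmic derivative of the density is $\Sigma_1+\Sigma_2$, with

$$
\Sigma_1=\sum_{i\text{ free}}\Big[1+(r_i+s_i)\frac{g_i'(r_i)}{g_i(r_i)}\Big],\qquad
\Sigma_2=-\frac\sigma T\sum_{j\in W}\theta_j\Big(\frac{N_j}{\phi_j}-q\Big).
$$

Given $\mathcal F$, the terms of $\Sigma_1$ are independent, and they are centred because $\int((z+s_i)g_i)'\,dz=0$. By (13)–(15),
$$E_G\Sigma_1^2\le C\sum_{\text{blocks}}E_G\big(F+s^2/\tau^2\big)\le C\delta_m^{-2}.$$

Given $r$ and $\xi$, the terms of $\Sigma_2$ are independent and centred. By (14), Lemma 1 and (3),
$$E_G\Sigma_2^2\le Cq\sum_{j\in W}E_G\frac{\theta_j^2}{T^2}\le Cqm\frac{b_\ell^2}{b_L^2}\le C\frac m\ell\varepsilon_\ell^{-2}\le C\delta_m^{-2}.$$

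Apply Lemma 2 under $P_G$ with $y=c\delta_m$. The entropy bound follows because conditioning reduces entropy. Theorem 1(b) follows on adding $P(G^c)$. ∎

The second deformation moves resistance across a given cell and keeps $T$ fixed.

**Lemma 4.** *Let $\ell\le w<j_0\le L-w$, and let $W$ be a possibly empty window. Suppose that $w=\ell$, or that no cell of $W$ is at distance less than $w$ from $j_0$. Then*
$$h_G(U_{j_0}\mid T,N_W)\ge\log(a_w/b_L)-C .$$

*Proof.* Use the two blocks $\{j_0-w,\dots,j_0-1\}$ and $\{j_0,\dots,j_0+w-1\}$, and let $i<i'$ be their leftmost free bonds. Let $\mathcal G$ be generated by $\mathcal F$, the other free resistances, $r_i+r_{i'}$ and $N_W$. Then $T$ is $\mathcal G$-measurable. The conditional density of $r_i$ has logarithmic derivative

$$
\frac{g_i'(r_i)}{g_i(r_i)}-\frac{g_{i'}'(r_{i'})}{g_{i'}(r_{i'})}+\frac\sigma T\sum_{j\in W,\ i<j\le i'}\Big(\frac{N_j}{\phi_j}-q\Big).
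$$

The first two terms have mean absolute value at most $C/a_w$, by (13) and (14). The sum is empty unless $w=\ell$. In that case the last term has mean absolute value at most $C\sqrt{q\ell}/b_L\le C/a_\ell$. Lemma 2 gives $h_G(r_i\mid\mathcal G)\ge\log a_w-C$.

Since $U_{j_0}-r_i/T$ is $\mathcal G$-measurable, we have $h_G(U_{j_0}\mid\mathcal G)=h_G(r_i\mid\mathcal G)-E_G\log T$. Finally, $E_G\log T\le\log b_L+C$ by Lemma 1. ∎

### 2.4. Mutual information

We now prove Theorem 2. Put

$$
w=\max(\ell,\lfloor d/2\rfloor),\qquad X=(\log T,U_{j_0}),\qquad I_0=\log\frac{\varepsilon_L^2}{\delta_m\,a_w/b_L}.
$$

Then $I_0=\frac1\alpha\log(L/w)+\frac12\log(1+m/m_*)$, which is the right side of (5) up to $O(1)$.

We use the fact that $Z\preceq y$ implies $h(Z)\le\log y+C$, and that an integer-valued $Z\preceq1$ has Shannon entropy $H(Z)\le C$. Both follow by comparison with weights proportional to $(1+|z|)^{-2}$.

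By Lemma 1, each coordinate of $X$ differs from a constant by $\preceq\varepsilon_L$. This bounds $h_G(X)$ from above. For a bound from below, apply Lemmas 3 and 4 with an empty window, taking the block length in Lemma 4 to be $\lfloor\eta L/2\rfloor$. The two bounds give

$$
h_G(X)=2\log\varepsilon_L+O(1). \tag{16}
$$

*Upper bound.* Knowing $X$ is the same as knowing the total resistances on the two sides of cell $j_0$. Given these totals, the two sides of the medium are independent. On each side, the profile is determined by $T$ and the resistances on that side. Hence $N_A$ and $N_B$ are independent given $X$, and
$$I(N_A;N_B)\le I(N_W;X),$$
where $W$ is the shorter window.

For any distribution of the medium, the markers carry at most $CL$ nats about it. Indeed, each cell has bounded relative entropy with respect to the Poisson distribution of mean $q\phi_-$. Conditioning on whether $G$ occurs therefore gives

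$$
I(N_W;X)\le\log2+I_G(N_W;X)+CL\,P(G^c).
$$

By (16) and Lemmas 3 and 4,

$$
I_G(N_W;X)=h_G(X)-h_G(\log T\mid N_W)-h_G(U_{j_0}\mid T,N_W)\le I_0+C .
$$

*Lower bound.* Discretize $X$ as
$$Q=\big(\lfloor\delta_m^{-1}\log T\rfloor,\ \lfloor U_{j_0}b_L/a_w\rfloor\big).$$
Each value of $Q$ corresponds to a rectangle of area $\delta_ma_w/b_L$, so (16) gives $H_G(Q)\ge I_0-C$. Since $I_0=O(\log L)$, also $H(Q)\ge P(G)H_G(Q)\ge I_0-C$.

We claim that either window determines $Q$ up to bounded entropy. By Theorem 1(a), it estimates $\log T$ with error $\preceq\delta_m$.

For the second coordinate, take the $\ell$ cells of the window closest to the gap, and let $\bar U$ be the average of $U_j$ over them. The marker count in these cells estimates $\bar U$ with mean square error at most $C/(q\ell)\le Ca_w^2/b_L^2$. Moreover, $U_{j_0}-\bar U$ has the form $\pm T^{-1}\sum\omega_ir_i$, with weights in $[0,1]$ on at most $\ell+d\le4w$ bonds. By (6), it differs from a known constant by $\preceq a_w/b_L$. Thus the window estimates $U_{j_0}$ with error $\preceq a_w/b_L$.

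Rounding the two estimates gives $H(Q\mid N_A)\le C$ and $H(Q\mid N_B)\le C$. Consequently,

$$
I(N_A;N_B)\ge I(N_A;Q)-I(N_A;Q\mid N_B)\ge H(Q)-H(Q\mid N_A)-H(Q\mid N_B)\ge I_0-C .
$$

This proves Theorem 2. ∎

Now suppose that $Er_1^2<\infty$ in place of (2), and put $\bar u_j=j/(L+1)$. The variable $T(U_j-\bar u_j)$ has second moment $O(L)$, and $P(T<LEr_1/2)=O(1/L)$. Since $|U_j-\bar u_j|\le1$, it follows that $E(U_j-\bar u_j)^2\le C/L$. Comparison with independent Poisson variables of means $q(\phi_-+\sigma\bar u_j)$ gives, for any disjoint windows,

$$
I(N_A;N_B)\le I(N_A;r)\le Cq\sum_jE(U_j-\bar u_j)^2\le C .
$$

### 2.5. Cox limit and interacting particles

The estimators of [7] are formulated for $\alpha<1$ in the limit $L\to\infty$ at fixed $\gamma$. The markers then form a Cox process on $[0,1]$ with intensity $\gamma\phi(x)$, where
$$\phi(x)=\phi_-+\sigma R(x)/R(1)$$
and $R$ is a stable subordinator. We normalize it by $Ee^{-uR(x)}=e^{-xu^\alpha}$.

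**Corollary.** *In this Cox process, let $0<\alpha<1$ and $0<\phi_-<\phi_+$, and let $\gamma\to\infty$. All intervals below are fixed and have positive length.*

*(a) The markers in any interval determine $R(1)$ with an error of order $\gamma^{-\alpha/(4+2\alpha)}$ in probability, and no estimator has an error of smaller order.*

*(b) Two intervals at positive distance share $\frac{\alpha}{2(2+\alpha)}\log\gamma+O(1)$ nats. Two intervals that meet only at an endpoint share $\frac12\log\gamma+O(1)$.*

*Proof.* Use boxes of width $\Delta=\gamma^{-\alpha/(2+\alpha)}$ in (7), with $t=(\gamma\Delta)^{-1/2}$. Then (8) holds with $p=\sigma\sqrt{\gamma\Delta}/R(1)$, and $\Psi(u)=2\Delta u^\alpha/(1+\alpha)$. The bounds (9)–(11) hold with $\Delta$ in place of $\ell$ and without restrictions on $u$ or $p$. Since $\Psi(p)=\frac2{1+\alpha}(\sigma/R(1))^\alpha$ and $M\asymp1/\Delta$, the estimator

$$
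\hat R(1)=\sigma\Big(\frac{1+\alpha}2\log\frac1{\bar Y}\Big)^{-1/\alpha} \tag{17}
$$

is defined with probability tending to one and has the stated accuracy.

For the remaining claims, choose a density in (2) with $f(z)\sim\alpha z^{-1-\alpha}/\Gamma(1-\alpha)$, and put $q=\gamma/L$. By the stable functional limit theorem, the profile and $T/a_L$ converge jointly in distribution to $\phi$ and $R(1)$.

Take lattice windows consisting of the cells contained in the given intervals. Place each marker uniformly in its cell, and fill the leftover ends of the intervals with independent unit-rate Poisson points. These operations add no information. With respect to a unit-rate Poisson process, the density of a configuration $x_1,\dots,x_k$ then converges almost everywhere to
$$E\Big[e^{\int(1-\gamma\phi)}\prod_i\gamma\phi(x_i)\Big].$$
It lies between $C_\gamma^{-k-1}$ and $C_\gamma^{k+1}$, uniformly in $L$. By dominated convergence, the mutual informations converge. The constants in Theorem 2 do not depend on $L$ or $\gamma$, so (b) follows.

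Finally, apply any continuum estimator to these lattice data. The portmanteau theorem and Fatou's lemma bound its probability of a logarithmic error less than $\kappa\gamma^{-\alpha/(4+2\alpha)}$ by the lower limit of the corresponding lattice probabilities. By Theorem 1(b), this is at most $C\kappa$. ∎

The divergence in (b) is invisible to linear estimation. Replace $R$ by a gamma subordinator of shape parameter $\alpha/(1-\alpha)$. The profile has the same mean, and the same covariance $(1-\alpha)\sigma^2x(1-y)$ for $x\le y$, so the linear estimator of [7] is unchanged. But the normalized profile is now a Dirichlet process, which is Markov in $x$. Windows in $[0,x]$ and $[y,1]$, with $0<x<y<1$, therefore share at most $I(\phi(x);\phi(y))$, whatever the value of $\gamma$. This number is finite, because Dirichlet densities have integrable logarithms.

*Theorems 1 and 2 also hold, with $q=1$, for the following interacting particles.* Let a cell with $k\ge1$ particles emit one across bond $i$ at rate $\nu(k)/r_i$, where $0<\nu(k)\le Ck$, and put $\nu(0)=0$. The steady state of this zero-range process is a product measure with the fugacities (1) and weights $\phi_j^k/(\nu(1)\cdots\nu(k))$ [16]. Assume that these weights are summable at some fugacity larger than $\phi_+$. The occupation numbers then have an exponential moment, uniformly in $\phi_j$, and the constants may now also depend on $\nu$.

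The Poisson distribution entered the proofs in three ways.

1. Sections 2.3 and 2.4 used bounded relative entropy and a centred score of bounded variance. Both persist, the score now being $(N_j-E[N_j\mid r])/\phi_j$.
2. Section 2.4 used an unbiased estimator of $\phi_j$ with bounded variance. We now take $\nu(N_j)$.
3. Section 2.2 used (8). Define
$$V_\lambda(k)=\sum_{i=0}^k\frac{\lambda^i}{i!}\,\nu(k)\nu(k-1)\cdots\nu(k-i+1).$$
Then $E[V_\lambda(N_j)\mid r]=e^{\lambda\phi_j}$ and $|V_\lambda(k)-1|\le(1+C|\lambda|)^k-1$. The conditional variance is therefore $O(\lambda^2)$ for small $\lambda$. Let $Y_k$ be the product of $V_t(N_j)$ over the left box and $V_{-t}(N_j)$ over the right box. Since $t^2=1/\ell$, (8) holds again.

The rest of the proofs is unchanged.

## 3. Discussion

We have shown that the current through a heavy-tailed medium can be read from a single static snapshot, provided the distribution of one resistance is known. A window of $m\gg m_*$ cells reduces the uncertainty by a factor of order $\sqrt{m/m_*}$, and no estimator does better. The same factor gives the part of the mutual information that survives at macroscopic distances. Both effects require the drive, since for $\phi_-=\phi_+$ the markers are independent of the medium.

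The range $1<\alpha<2$ bears on the suggestion in [7] that weak correlations call for a stronger marker signal. In this range the profile converges to a straight line and its covariance tends to zero. Nevertheless, by (5), the information between macroscopic windows diverges once $\gamma\gg L^{2-2/\alpha}$. This threshold is sharp, because removing markers cannot increase information. The mechanism is that the mean slope in a window is disturbed by rare bottlenecks, while the typical slope, which (7) measures, is set by the current.

We have not identified the bounded term in (5) or the best constant in Theorem 1. The marginal tail $\alpha=2$, an empty reservoir and an unknown resistance distribution are also outside our assumptions. For exclusion dynamics the steady state in a fixed medium is itself correlated, and it would be interesting to know whether (5) still holds.

## References

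[1] H. Spohn, Long range correlations for stochastic lattice gases in a non-equilibrium steady state, *J. Phys. A* **16** (1983) 4275.

[2] M. M. Wolf, F. Verstraete, M. B. Hastings and J. I. Cirac, Area laws in quantum systems: mutual information and correlations, *Phys. Rev. Lett.* **100** (2008) 070502.

[3] V. Eisler and Z. Zimborás, Area law violation for the mutual information in a nonequilibrium steady state, arXiv:1311.3327.

[4] S. Fraenkel and M. Goldstein, Extensive long-range entanglement at finite temperatures from a nonequilibrium bias, arXiv:2404.10822.

[5] B. Derrida, J. L. Lebowitz and E. R. Speer, Entropy of open lattice systems, *J. Stat. Phys.* **126** (2007) 1083.

[6] R. Kobashi and K. Saito, Mutual information in fluctuating hydrodynamics: role of nonequilibrium long-range correlations, arXiv:2611.37904.

[7] O. Pulkkinen, State estimation of long-range correlated non-equilibrium systems: media estimation, arXiv:0912.0714.

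[8] J. Pitman, Poisson–Kingman partitions, *IMS Lecture Notes Monogr. Ser.* **40** (2003) 1.

[9] Y. Aït-Sahalia and J. Jacod, Fisher's information for discretely sampled Lévy processes, *Econometrica* **76** (2008) 727.

[10] H. Masuda, Joint estimation of discretely observed stable Lévy processes with symmetric Lévy density, *J. Japan Statist. Soc.* **39** (2009) 49.

[11] A. Gloter and J. Jacod, Diffusions with measurement errors. I. Local asymptotic normality, *ESAIM Probab. Stat.* **5** (2001) 225.

[12] V. Todorov and G. Tauchen, The realized Laplace transform of volatility, *Econometrica* **80** (2012) 1105.

[13] J.-M. Bismut, Calcul des variations stochastique et processus de sauts, *Z. Wahrsch. Verw. Gebiete* **63** (1983) 147.

[14] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995) 59.

[15] W. Bialek, I. Nemenman and N. Tishby, Predictability, complexity, and learning, *Neural Comput.* **13** (2001) 2409.

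[16] O. Pulkkinen, Boundary driven zero-range processes in random media, *J. Stat. Phys.* **128** (2007) 1289.
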